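\documentclass[11pt,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NP}{N_{\PP}}
\newcommand{\NC}{N_{\CC}}
\newcommand{\FP}{F_{\PP}}
\newcommand{\FC}{F_{\CC}}
\newcommand{\TP}{N_{\mathcal{T}}^{\PP}}
\newcommand{\TC}{N_{\mathcal{T}}^{\CC}}
\newcommand{\hv}{\vec{h}_v}

\begin{document}

\title{A Short Proof of Collusion Tolerance in\\
Asynchronous N-party BAR Transfer,\\
with a Corrected Notion of Compliance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In N-party BAR Transfer (NBART), $\NP$ producers pass a value to $\NC$
consumers, although up to $\FP$ producers and $\FC$ consumers are Byzantine
and the rest may be selfish. Vila\c{c}a, Denysyuk and Rodrigues gave an
asynchronous algorithm for this problem. Their main theorem says that a
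risk-averse coalition of at most $\TP$ producers and $\TC$ consumers strictly
prefers the algorithm to every non-compliant strategy, provided that rewards
exceed the cost of the algorithm, $\NP\geq\max(\FP,\TP)+\FP+1$ and
$\NC\geq\FC+\TC+1$. We give a short proof, with the same bounds, in which one
construction handles all deviations. The statement needs a correction: it is
false if compliance means reproducing exactly the prescribed messages. We take
compliance to mean that nothing owed to a non-Byzantine process is omitted,
and we fix three conventions on rewards, among them that delivered reports are
not forgotten. Under these conventions, our notion of compliance is the
strictest for which the theorem holds for all costs allowed by the model.
\end{abstract}

\section{Introduction}

A volunteer computing system has to move results between machines that it does
not control. Some of these machines run the software as given, some fail
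arbitrarily, and some skip any work that they can skip without losing their
reward. The BAR model~\cite{bar} calls them Altruistic, Byzantine and Rational.

N-party BAR Transfer (NBART) isolates one such move. A set of producers holds
a value, a set of consumers must obtain it, and a trusted observer rewards
those who can be shown to have taken part. Vila\c{c}a, Denysyuk and
Rodrigues~\cite{vdr} gave an asynchronous algorithm for NBART. Their main
result, Theorem~12 of~\cite{vdr}, is that the algorithm is \emph{cotolerant}:
a small risk-averse coalition may reorganise its internal work, but it only
loses by failing to comply with the algorithm towards the other processes.

This paper gives a shorter proof of that theorem, after a necessary correction
to the meaning of compliance. Suppose that a coalition omits something in some
execution. Let the Byzantine processes treat the coalition exactly as before
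and fall silent towards everybody else. The coalition cannot tell the
difference and repeats the omission, but now a single omission cancels all
rewards.

\subsubsection{Related Work}

NBART was first solved in synchronous systems~\cite{nbart}. Cotolerance was
introduced in~\cite{vdr} as a relaxation of the $k$-resilience of Abraham et
al.~\cite{adgh}. It uses the worst-case utility of Clement et
al.~\cite{theory}, who also developed equilibrium proofs for broadcast with
Byzantine and Rational players~\cite{theory,primer}.

The closest work is~\cite{vdr}, and we know of no other proof of its theorem.
The algorithm, the reward thresholds and the bounds all come from there. So
does the idea that worst-case faults leave no slack in the thresholds
(Lemma~10 there), and our Lemma~\ref{lem:consumer}(ii) condenses Lemmas~1--3
of that paper. Whether a Rational player is pivotal for a threshold is also
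central to the analysis of consensus by Amoussou-Guenou et al.~\cite{pivotal}.
Changing an execution without changing what some processes see is a standard
technique; see, for instance,~\cite{flm}.

\subsubsection{Contributions}

The first contribution is the proof. For risk-averse players whose rewards
exceed the cost of the algorithm, we prove cotolerance for coalitions of at
most $\TP$ producers and $\TC$ consumers under the original bounds
\begin{equation}\label{eq:bounds}
\NP\geq\max(\FP,\TP)+\FP+1,\qquad \NC\geq\FC+\TC+1 .
\end{equation}
Here $\NP,\NC$ count the producers and consumers, and $\FP,\FC$ bound the
Byzantine ones. Rewards follow the conventions of
Section~\ref{sec:predicates}, and compliance is as in
Definition~\ref{def:compliant}.

The original proof passes through six lemmas, two other theorems, a corollary
and a proposition. Ours rests on two lemmas. It does not compare the evidence
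gathered under different strategies, and it does not need correctness under
collusion. The case analysis on who deviates and who notices is replaced by
one explicit execution, in which only one set of processes could possibly be
rewarded. This also covers coalitions that adapt to the faults they observe,
a point that~\cite{vdr} leaves implicit.

The second contribution concerns the statement. In~\cite{vdr}, compliance is
defined as equality of multi-sets of events, whereas the proof (of Lemma~11
there) treats every difference as the absence of a necessary event. We show
that the theorem is false under the literal definition, so we do not prove that
version. Definition~\ref{def:compliant} lists the necessary events. This loses
nothing that can be saved: under our conventions, any notion of compliance
that makes the theorem true for all allowed costs yields a statement that
follows from ours.

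\subsubsection{Paper Organisation}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:algorithm} recalls
the algorithm and proves it correct. Section~\ref{sec:game} proves the main
theorem and ends by justifying the correction.

\section{System Model}\label{sec:model}

There are disjoint sets $\PP$ of $\NP$ producers and $\CC$ of $\NC$ consumers,
and a Trusted Observer (TO) that always follows the algorithm. At most $\FP$
producers and $\FC$ consumers are Byzantine, and these may coordinate. Any two
processes share a reliable authenticated channel with finite but unbounded
delays. Cryptography is ideal: hashes do not collide, and $s_i(d)$, the unique
valid signature of $i$ on $d$, cannot be forged.

\subsection{NBART Problem}

All non-Byzantine producers produce the same \emph{correct value} $v$. A
consumer outputs a value by invoking \emph{consume}, an event that TO observes.
TO judges producers by a predicate \emph{hasProd} and consumers by a predicate
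\emph{hasAck}, and it outputs its evidence by invoking \emph{certify}. The
seven NBART properties of~\cite{vdr} are the following.

\begin{itemize}
\item \textbf{NBART 1--4.} Non-Byzantine consumers consume only values produced
by non-Byzantine producers, do so at most once, agree on the value, and all
consume eventually.
\item \textbf{NBART 5.} Once the predicates hold for all non-Byzantine
processes, TO invokes \emph{certify}.
\item \textbf{NBART 6--7.} Eventually \emph{hasProd} holds for each
non-Byzantine producer and \emph{hasAck} for each non-Byzantine consumer.
\end{itemize}

\section{Asynchronous NBART}\label{sec:algorithm}

We recall the algorithm and the predicates of~\cite{vdr}, and then prove
correctness. This section assumes only that $\NP\geq2\FP+1$ and
$\NC\geq\FC+1$.

\subsection{The Algorithm}

Fix $B$ with $1\leq B\leq\NP-\FP$. A Reed--Solomon code turns $v$ into blocks
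$(b_p)_{p\in\PP}$, any $B$ of which determine $v$. Let $\hv$ be the vector of
their hashes. Each consumer $c$ is assigned a set $\mathit{prodset}_c$ of
$B+\FP$ producers.

A \emph{producer} $p$ reads no messages. It sends each consumer $c$ the single
message
\[
m_{pc}=
\begin{cases}
[\textsc{Block},\,b_p,\,\hv,\,s_p(\textsc{Block}\,\|\,\hv)]
  & \text{if } p\in\mathit{prodset}_c,\\
[\textsc{Summary},\,\hv,\,s_p(\textsc{Summary}\,\|\,\hv)]
  & \text{otherwise.}
\end{cases}
\]
We say that $c$ \emph{accepts} from $p$ the first validly signed message
delivered from $p$ to $c$ that has the same type as $m_{pc}$.

A \emph{consumer} ignores the messages it does not accept, and acts as follows.
\begin{enumerate}
\item It stores each accepted message, unless the message contains a block
whose hash differs from the sender's entry in the accompanying vector.
\item When $\FP+1$ stored messages carry the same vector, it adopts that
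vector. From then on it stores only messages that carry it.
\item The first time that $B$ stored blocks match their entries in the adopted
vector, it decodes them and consumes the result.
\item At that moment, and whenever it stores a message afterwards, it sends TO
a signed report. The report contains the adopted vector and, indexed by
producer, the signatures of all stored messages that carry it.
\end{enumerate}

\emph{TO} records the validly signed reports and invokes \emph{certify} after
each new piece of information. It sends no messages.

\subsection{Predicates}\label{sec:predicates}

A consumer $c$ \emph{confirms} a producer $p$ in an execution if $c$ consumes
$v$ and TO records a report from $c$ whose vector is $\hv$ and whose entry for
$p$ is the signature in $m_{pc}$. A \emph{certificate} is a pair of sets
$\bar\PP\subseteq\PP$ and $\bar\CC\subseteq\CC$ such that
\[
\#\bar\PP\geq\NP-\FP,\qquad \#\bar\CC\geq\NC-\FC,
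\]
and every $c\in\bar\CC$ confirms every $p\in\bar\PP$. The predicate
\emph{hasProd} or \emph{hasAck} of a process becomes true iff the process
belongs to a certificate. We then say that it is \emph{rewarded}.

These are the predicates of~\cite{vdr}, made precise by three conventions.
\begin{itemize}
\item That paper rewards the ``greatest'' certificate, but there can be several
maximal ones. We reward the members of all of them.
\item A recorded report stays recorded. The correctness proof in~\cite{vdr}
tacitly treats certification as permanent, although its pseudocode lets an old
report that arrives late overwrite a newer one.
\item ``Consumes $v$'' means that \emph{consume} is invoked exactly once, on
$v$. A colluding producer counts as producing $v$ when its signature on $\hv$
reaches TO, since this is the only trace of production that the predicates
inspect.
\end{itemize}

\subsection{Correctness}

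The first lemma contains everything we need to know about a consumer's code.

\begin{lemma}\label{lem:consumer}
Let $c$ be a consumer that follows the algorithm.
\begin{enumerate}
\item[(i)] If $c$ confirms a producer $p$, then $c$ accepts $m_{pc}$ from $p$.
\item[(ii)] If $c$ accepts $m_{pc}$ from every non-Byzantine producer $p$, then
$c$ confirms all these producers.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The signature that $c$ reports for $p$ comes from a message of $p$ that $c$
accepted and stored, and whose vector is $\hv$. If this message has a block,
the block hashes to $\hv[p]$ and so equals $b_p$. Hence the message is
$m_{pc}$.

(ii) At least $\NP-\FP\geq\FP+1$ producers supply $\hv$, and at most $\FP$
supply any other vector, so $c$ adopts $\hv$. At least $B$ members of
$\mathit{prodset}_c$ are non-Byzantine, and every block that matches $\hv$ is
genuine, so $c$ consumes $v$. The signature of each non-Byzantine producer is
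either in the first report or in the report triggered by its arrival.
\end{proof}

Call an execution \emph{complete} if every non-Byzantine consumer confirms
every non-Byzantine producer. All seven properties follow from this one.

\begin{theorem}\label{thm:correct}
If all non-Byzantine processes follow the algorithm, the execution is complete.
Every complete execution rewards all non-Byzantine processes and satisfies
NBART 1--7.
\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{lem:consumer}(ii). In a complete execution each
non-Byzantine consumer consumes $v$, which gives NBART 1--4. The non-Byzantine
processes form a certificate, which gives NBART 6--7. TO invokes \emph{certify}
after each new piece of information, which gives NBART 5.
\end{proof}

\section{Game Theoretic Analysis}\label{sec:game}

We now let processes collude. The bounds~\eqref{eq:bounds} are assumed
throughout this section. They imply those of Section~\ref{sec:algorithm}.

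\subsection{Definitions}

A \emph{coalition} $t$ is a non-empty set of at most $\TP$ producers and at
most $\TC$ consumers. A \emph{strategy} of $t$ is any deterministic joint
program. The members may pool keys and information, send in one another's
names, and react to whatever they receive. We write $\sigma$ for the profile in
which everybody follows the algorithm, and $\sigma_t$ for its restriction
to~$t$.

In an \emph{execution of} a strategy $\sigma'_t$, the coalition follows
$\sigma'_t$, the Byzantine processes lie outside $t$, and all the remaining
processes follow the algorithm. The choice of the Byzantine processes within
the bounds $\FP$ and $\FC$, their behaviour and the message delays are
arbitrary. As in~\cite{vdr}, a coalition with a Byzantine member counts as
Byzantine, and nothing is claimed about it.

In each execution, player $i$ pays a cost $\alpha_i\geq0$ and, if rewarded,
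receives a benefit $\beta_{\PP}$ or $\beta_{\CC}$ according to its role. Its
utility $u_i$ is the benefit received minus the cost. Costs are \emph{allowed}
if each player's benefit exceeds its worst-case cost under $\sigma$. We assume
nothing else about them.

\subsection{Expected Utility and Solution Concept}

Players are risk-averse, so $i\in t$ values a strategy by
\[
\bar u_i(\sigma'_t)=\inf\{u_i(E) : E \text{ is an execution of } \sigma'_t\}.
\]
A coalition has a reflexive and transitive preference $\succeq_t$ on its
strategies, and $a\succ_t b$ means that $b\succeq_t a$ fails. The coalition is
\emph{Rational} if $a\succeq_t b$ whenever $\bar u_i(a)\geq\bar u_i(b)$ for all
$i\in t$, and $a\succ_t b$ whenever all these inequalities are strict.
Altruistic players prefer the algorithm by definition and need no analysis.

The next definition is the correction announced in the introduction.

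\begin{definition}\label{def:compliant}
In an execution, $t$ has the following \emph{duty} for each pair $(p,c)$ of a
non-Byzantine producer and a non-Byzantine consumer:
\begin{enumerate}
\item[(a)] if $c\in t$, that $c$ confirms $p$;
\item[(b)] if $c\notin t$ and $p\in t$, that $c$ accepts $m_{pc}$ from $p$.
\end{enumerate}
A strategy is \emph{compliant} if all duties are met in all its executions. The
set of compliant strategies is denoted by $\Sigma_t(\sigma)$.
\end{definition}

Whether a duty is met depends only on the observable behaviour of $t$, that is,
on its \emph{consume} events and on the sequence of its messages delivered to
each outside process. By Lemma~\ref{lem:consumer}(ii), $\sigma_t$ is compliant.
With this set of compliant strategies, the solution concept is that
of~\cite[Definition~6]{vdr}.

\begin{definition}\label{def:cotolerant}
The profile $\sigma$ is $(\TP+\TC,\TP,\TC)$\emph{-cotolerant} if every Rational
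coalition $t$ satisfies $\sigma^*_t\succ_t\sigma'_t$ for all
$\sigma^*_t\in\Sigma_t(\sigma)$ with $\sigma^*_t\succeq_t\sigma_t$ and all
$\sigma'_t\notin\Sigma_t(\sigma)$.
\end{definition}

\subsection{Tolerance to Collusion}

We first record that the duties are enough for the transfer to succeed. The
proof of the main theorem does not use this fact.

\begin{corollary}\label{cor:duties}
Consider an execution whose non-Byzantine producers and consumers are
partitioned into coalitions, each of which follows the algorithm or meets its
duties in that execution. Then the execution is complete, and NBART 1--7 hold.
In particular, this is so in every execution of a compliant strategy.
\end{corollary}

\begin{proof}
A consumer whose coalition meets its duties confirms all non-Byzantine
producers, by~(a). Any other non-Byzantine consumer $c$ follows the algorithm.
It accepts $m_{pc}$ from each non-Byzantine $p$, either because $p$ follows the
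algorithm or by~(b). Now apply Lemma~\ref{lem:consumer}(ii) and
Theorem~\ref{thm:correct}.
\end{proof}

The next lemma is the core of the proof.

\begin{lemma}\label{lem:silence}
Every non-compliant strategy of a coalition $t$ has an execution in which
nobody is rewarded.
\end{lemma}

\begin{proof}
Take an execution $E$ in which the duty for some pair $(p,c)$ fails.
By~\eqref{eq:bounds}, the set $t\cup\{p,c\}$ leaves out at least $\FP$
producers and $\FC$ consumers. A Byzantine process is free to follow the
algorithm. So, without changing any step of $E$, we can declare further
processes outside this set Byzantine, until exactly $\NP-\FP$ producers and
$\NC-\FC$ consumers are non-Byzantine.

Obtain $E'$ from $E$ by letting the Byzantine processes withhold all their
messages, except those addressed to $t$ or to one another. Only three kinds of
process lose messages: TO, which sends nothing; producers that follow the
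algorithm, which read nothing; and consumers that follow the algorithm, which
write only to TO. Deliver whatever reports these consumers now send, and keep
all other deliveries as in $E$. Then $t$ and the Byzantine processes receive
exactly what they received in $E$, so $E'$ is an execution of the same strategy
in which $t$ acts as before. The duty for $(p,c)$ thus fails again. Hence
\emph{$c$ does not confirm $p$ in $E'$}: this is immediate for~(a), and follows
from Lemma~\ref{lem:consumer}(i) for~(b).

Suppose that $E'$ has a certificate $(\bar\PP,\bar\CC)$. No Byzantine consumer
reports, so $\bar\CC$ reaches its required size only by containing all the
non-Byzantine consumers. One of these lies outside $t$, because $\NC-\FC>\TC$.
It hears from no Byzantine producer, so by Lemma~\ref{lem:consumer}(i) it
confirms none. Therefore $\bar\PP$ reaches its required size only by containing
all the non-Byzantine producers. But then $c\in\bar\CC$ and $p\in\bar\PP$, so
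$c$ confirms $p$, a contradiction.
\end{proof}

The main theorem follows by comparing the two worst cases.

\begin{theorem}\label{thm:main}
Let $\NP\geq\max(\FP,\TP)+\FP+1$ and $\NC\geq\FC+\TC+1$, with rewards as in
Section~\ref{sec:predicates} and compliance as in
Definition~\ref{def:compliant}. For all allowed costs, every coalition $t$ and
every non-compliant strategy $\sigma'_t$ satisfy
\[
\bar u_i(\sigma'_t)\leq0<\bar u_i(\sigma_t)\qquad\text{for all } i\in t.
\]
Consequently, $\sigma$ is $(\TP+\TC,\TP,\TC)$-cotolerant.
\end{theorem}

\begin{proof}
The first inequality holds by Lemma~\ref{lem:silence}, as costs are
non-negative. The second holds because $i$ is rewarded in every execution of
$\sigma_t$ (Theorem~\ref{thm:correct}) and the benefit exceeds the worst-case
cost. So $\sigma_t\succ_t\sigma'_t$ if $t$ is Rational. Now let
$\sigma^*_t\succeq_t\sigma_t$. If $\sigma'_t\succeq_t\sigma^*_t$, transitivity
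gives $\sigma'_t\succeq_t\sigma_t$, a contradiction. Hence
$\sigma^*_t\succ_t\sigma'_t$.
\end{proof}

\subsection{Discussion}

The proof is finished. It remains to compare Theorem~\ref{thm:main} with the
statement printed in~\cite{vdr}. There, a strategy is compliant only if it
triggers in every outside process exactly the same multi-set of events as the
algorithm. With that definition the theorem fails, even for a single player.

\begin{example}
Let $\NP=4$, $\NC=3$ and $\FP=\FC=\TP=\TC=B=1$, so that~\eqref{eq:bounds}
holds. Let each message sent cost $1$, and let both benefits be $4$. A consumer
that follows the algorithm sends at most three reports, with two, three and
four signatures. It sends all three if the four prescribed messages arrive and
the first contains a block. A producer sends three messages, so these costs are
allowed.

Let one consumer suppress its report with two signatures and otherwise follow
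the algorithm. Its last report is unchanged, since that report lists all the
non-Byzantine producers, of which there are at least three. The consumer is
therefore always rewarded, and its worst-case utility rises from $1$ to $2$.
Yet TO can see a different multi-set of events. This contradicts the literal
form of Theorem~12 of~\cite{vdr}, and also the conclusion drawn there that
$\sigma$ is a Nash equilibrium.
\end{example}

One might hope for a notion of compliance between the literal one and ours. The
next proposition shows that none works without further assumptions on costs.

\begin{proposition}
Fix a coalition $t$ and a set $S$ of its strategies with $\sigma_t\in S$. Put
$S$ in place of $\Sigma_t(\sigma)$ in Definition~\ref{def:cotolerant}. The
resulting condition on $t$ holds for all allowed costs and Rational preferences
iff $S\supseteq\Sigma_t(\sigma)$.
\end{proposition}

\begin{proof}
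If $S\supseteq\Sigma_t(\sigma)$, every strategy outside $S$ is non-compliant,
and the condition follows from the inequalities of Theorem~\ref{thm:main} and
transitivity, as before. Otherwise, take
$\sigma'_t\in\Sigma_t(\sigma)\setminus S$, let all costs be zero, and order
strategies by the sum of the members' values $\bar u_i$. By
Corollary~\ref{cor:duties}, all members are always rewarded under both
$\sigma'_t$ and $\sigma_t$. Thus $\sigma'_t\succeq_t\sigma_t$, and the
condition fails for $\sigma^*_t=\sigma_t$.
\end{proof}

Finally, cotolerance considers one deviating coalition at a time, both here and
in~\cite{vdr}. When several coalitions deviate together,
Corollary~\ref{cor:duties} asks that they meet their duties in the joint
execution. Separate compliance does not guarantee this, since two coalitions
might each wait for the other's messages. Theorem~9 of~\cite{vdr}, on
correctness under collusion, treats the observable behaviour of a coalition as
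determined by its own strategy alone. Under that assumption, compliant
coalitions also meet their duties jointly, and Corollary~\ref{cor:duties} gives
that theorem as well.

\end{document}
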